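# Sharp Mixing Bounds for the Snake Algorithm on Binary Matrices with Fixed Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convergence rate of the Snake algorithm of Nie, Wang and Zhang, a Markov chain on $m\times n$ binary matrices with given row and column sums. Its authors bounded the spectral gap of the lazy chain below by $1/(mn\max\{m,n\}^3)$, and found the order of the mixing time for permutation matrices. We consider tame margins, a class that includes regular margins of every density and aspect ratio. For these we prove that the gap has order exactly $\sqrt{\min\{m,n\}}/N$, where $N$ counts the entries equal to the rarer symbol. The mixing time exceeds the inverse gap by a factor of at most $O(\log^2N)$. For dense tame $n\times n$ margins it is $\Theta(n^{3/2}\log n)$, where the previous bound was $O(n^7)$. We also find the exact minimum of the gap over all feasible margins.

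## 1 Introduction

Uniformly random binary matrices with prescribed row and column sums serve as null models in ecology and network analysis. They also give conditional tests of the Rasch model (Besag and Clifford, 1989). Such matrices are usually generated by a Markov chain, so one needs to know how long the chain must run.

The best understood sampler is the swap chain, which flips one $2\times2$ checkerboard at a time. Fu, Qin and Wang (2026) found its worst-case spectral gap, and so proved rapid mixing for all margins. Sharper results are known for sparse margins. Tikhomirov and Youssef (2023, 2024) obtained the order of the gap for $d$-regular margins with $3\le d\le n^c$, and the order of the mixing time for fixed $d$. Robertson (2026) proved related bounds for sparse simple graphs.

Nie, Wang and Zhang (2026) proposed the Snake algorithm, which follows a random alternating path until it meets itself and then flips the loop. A typical loop in a regular $n\times n$ matrix has about $\sqrt n$ entries. Their general mixing theorem (Theorem 8 there) uses only loops of length four. For square matrices it gives a gap of at least $n^{-5}$ and a mixing time of $O(n^7)$. For permutation matrices they obtained the mixing time $\Theta(\sqrt n\log n)$ from character estimates, and they asked for sharp bounds for wider classes of margins.

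We answer this question for tame margins, where no group structure is available. For $d$-regular $n\times n$ margins with $1\le d\le n/2$, our results read as follows.

- The spectral gap is $\Theta(1/(d\sqrt n))$, uniformly in $d$.
- The mixing time is $O(d\sqrt n\log^2n)$. It is $\Theta(n^{3/2}\log n)$ when $d$ is proportional to $n$.

Some condition on the margins is needed. We compute the worst-case gap exactly, and for square matrices it does have order $n^{-5}$.

Section 2 describes the chain and defines tame margins. Section 3 states the theorems and outlines the arguments. Appendix A contains the proofs.

## 2 The Snake Algorithm

Let $\Sigma=\Sigma(\mathbf r,\mathbf c)$ be the set of $m\times n$ binary matrices with row sums $r_i$ and column sums $c_j$, and let $\pi$ be the uniform law on it. We assume that $\Sigma$ is nonempty and that the margins are *active*, meaning $0<r_i<n$ and $0<c_j<m$. Put
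$$\rho=\frac{\sum_ir_i}{mn},\qquad N=\min\{\rho,1-\rho\}\,mn,\qquad \mu=\min\{m,n\},\qquad \tau=\frac N{\sqrt\mu}.$$

### 2.1 Matrices as orientations

We view a matrix $M$ as an orientation of the complete bipartite graph on the rows and columns. The cell $(i,j)$ is the arc $j\to i$ if $M(i,j)=1$, and the arc $i\to j$ otherwise. For $M\in\Sigma$, row $i$ has out-degree $d_i=n-r_i$ and column $j$ has out-degree $d_j=c_j$. We write $M^\gamma$ for $M$ with the cells of $\gamma$ flipped. Paths and cycles have no repeated vertices. The *weight* of a vertex sequence $p=(x_0,\dots,x_t)$ is $w(p)=\prod_{i<t}d_{x_i}^{-1}$. Thus a cycle has weight $\prod_{x\in\gamma}d_x^{-1}$ in either direction.

One Snake step chooses a vertex $x_0$ with probability $d_{x_0}/(mn)$. It runs the simple random walk along the arcs of $M$ until a vertex is repeated, and reverses the directed cycle so formed. This is Algorithm 1 of Nie, Wang and Zhang (2026), who show that its kernel $P$ is symmetric. We write $P_{\rm lazy}=(I+P)/2$ and $\operatorname{gap}=1-\lambda_2(P_{\rm lazy})$. We write $t_{\rm mix}$ for the worst-start total-variation mixing time of $P_{\rm lazy}$ at distance $1/4$.

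### 2.2 Tame margins

For $0<\delta\le1$, call the margins *$\delta$-tame* if some real matrix $Z$ with these margins satisfies
$$\delta\le\frac{Z_{ij}}{\rho}\le\frac1\delta,\qquad \delta\le\frac{1-Z_{ij}}{1-\rho}\le\frac1\delta\qquad\text{for all }i,j.$$
This adapts to all densities a condition of Barvinok and Hartigan (2013), who require the maximum-entropy matrix to have entries bounded away from $0$ and $1$.

Regular margins are $1$-tame. More generally, suppose that the row and column sums are within a constant factor of their respective averages, and that $r_{\max}c_{\max}/\sum_ir_i$ is at most a constant less than $1$. Then $Z_{ij}=r_ic_j/\sum_kr_k$ shows tameness. This covers all bounded margins once $\mu$ is large.

The symbols $\lesssim,\gtrsim,\asymp,O(\cdot)$ and the constants $c,C$ may depend on $\delta$ and on nothing else.

## 3 Theoretical analysis

### 3.1 Spectral gap

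We begin with the best possible bound in terms of $m$ and $n$ alone.

**Theorem 1 (All feasible margins).** *For all feasible active margins,*
$$\operatorname{gap}\ge g_{m,n}:=\frac{2(m+n-2)}{mn(m-1)^2(n-1)^2}.$$
*For every $m,n\ge4$, some active margins give equality.*

This exceeds the earlier bound by a factor of at least $2(\max\{m,n\}/\mu)^2$. Our main result shows that the gap is far larger for tame margins.

**Theorem 2 (Tame margins).** *For every $\delta$ there is $\mu_0$ such that all $\delta$-tame margins with $\mu\ge\mu_0$ satisfy*
$$\operatorname{gap}\asymp\frac{\sqrt\mu}{N}=\frac1\tau .$$

Tameness cannot be replaced by bounds on the individual line sums. Take $m=n=4t+2$ and a matrix with half-filled regular diagonal blocks of sizes $2t,2,2t$, ones below them and zeros above. For $t\ge2$ every line sum lies in $[n/5,4n/5]$. The margins force every arc between different blocks to point to the later block. The middle checkerboard therefore flips with probability at most $(2t+1)^{-4}$, and the gap is $O(n^{-4})$.

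### 3.2 Mixing time

**Theorem 3 (Mixing time).** *Under the assumptions of Theorem 2,*
$$\tau\lesssim t_{\rm mix}\lesssim\tau\log^2N.$$
*If also $\delta\le\rho\le1-\delta$, then*
$$\tau\log\mu\lesssim t_{\rm mix}\lesssim\tau\log N.$$

The last two bounds match whenever $\log m\asymp\log n$. One step visits $O(\sqrt\mu)$ entries in expectation (Lemma 2). Hence in the dense case the chain mixes after visiting $O(mn\log(mn))$ entries in expectation.

The lower bound on the gap and the upper bounds on $t_{\rm mix}$ are proved in three stages.

First, we prove Poincaré and log-Sobolev inequalities for reversals of cycles of bounded length. As in Caputo (2008) and Fu, Qin and Wang (2026), we expand the square of the generator. In the dense case we combine this with a cone construction of the kind used for coboundary expansion (Gromov, 2010). The resulting inequality survives the pinning of cycles, and we apply it inductively to log-Sobolev extremizers. The use of extremizers goes back to Rothaus (1981); see Salez and Youssef (2025) for discrete chains.

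Second, we transfer both inequalities to a *worm* chain, which moves a single defect in the row sums. The worm and Snake are analogues of the long-loop and short-loop algorithms for ice models (Barkema and Newman, 1998).

Third, we show that the Dirichlet form of one Snake step dominates that of about $\sqrt\mu$ worm steps. The spectral theorem for the worm then supplies the factor $\sqrt\mu$ that a comparison with single swaps cannot detect.

## 4 Conclusion

For tame margins, the relaxation time of Snake has the order of the time needed to flip $N$ entries. For dense tame margins of polynomial aspect ratio, mixing takes longer by exactly a logarithmic factor.

Two questions remain. For sparse margins, Theorem 3 determines the mixing time only up to a factor $\log^2N$, and the permutation case suggests that $\tau\log N$ is correct. For arbitrary margins, Theorem 1 settles the worst-case gap but not the worst-case mixing time.

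## A Proofs of the theoretical results

Throughout, $\mathcal E(f)=\langle f,(I-P)f\rangle_\pi$ and $\operatorname{Ent}_\pi g=\pi(g\log g)-\pi(g)\log\pi(g)$. Unmarked norms are in $L^2(\pi)$. The number of arcs leaving a vertex set equals the sum of its out-degrees minus the number of cells inside it. So the numbers of leaving and entering arcs depend only on the margins.

### A.1 Proof of Theorem 1

Let $\gamma$ be a directed $4$-cycle of $M$. The walks that start on $\gamma$ and follow it give
$$P(M,M^\gamma)\ge\frac1{mn}\sum_{x\in\gamma}\ \prod_{y\in\gamma\setminus x}\frac1{d_y}\ge g_{m,n},$$
because $d_i\le n-1$ and $d_j\le m-1$. Put $\mathcal M=\binom m2\binom n2$. The lazy swap chain makes each available swap with probability $1/(2\mathcal M)$, and its gap is at least $1/\mathcal M$ (Fu, Qin and Wang, 2026, Theorem 2.2). Comparing Dirichlet forms gives $\operatorname{gap}\ge g_{m,n}$.

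For equality, take the margins of $\left(\begin{smallmatrix}I_2&\mathbf 0\\ \mathbf 1&M'\end{smallmatrix}\right)$, where each line of $M'$ contains both symbols. No arc enters the set formed by the first two rows and the first two columns. This set carries a directed $4$-cycle whose vertices have out-degrees $n-1$ and $m-1$. From every state, the cycle is reversed with probability exactly $g_{m,n}$. Its orientation, coded as $\pm1$, is an eigenfunction of $P_{\rm lazy}$ with eigenvalue $1-g_{m,n}$. ∎

### A.2 Path estimates for tame margins

From now on the margins are $\delta$-tame and $\mu$ is large. Put $\rho_0=\delta^4/100$. The map $M\mapsto(1-M)^\top$ only exchanges the names of the two sides, so we may assume one of two cases.

- *Sparse case:* $\rho\le\rho_0$. We put $\Lambda=\log(mn)$.
- *Dense case:* $\rho_0<\rho<1-\rho_0$ and $m\le n$. We put $\Lambda=1$.

In both cases $d_i\asymp n$, $r_i\asymp\rho n$, $c_j\asymp\rho m$ and $N\asymp\rho mn$. Also $N\ge\max\{m,n\}$ and $\log|\Sigma|+m\log(mn)\lesssim N\Lambda$. Let $s(x)$ be $m$ for a row and $n$ for a column. The *mass* of a vertex set is the sum of $1/s(x)$ over it.

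For a row $v$, let $\Omega_v$ be the set of binary matrices with column sums $\mathbf c$ and row sums $\mathbf r+\mathbf e_v-\mathbf e_u$ for some row $u$. We call $u$ the *head*. The matrices with head $v$ form $\Sigma$.

**Lemma 1.** *There is a constant $\ell\ge5$ with the following properties. Let $X\in\Omega_v$ have head $u$, let $Q$ be the kernel of the simple random walk on $X$, and let $x,y$ be vertices. In (b) and (c), assume that $y\ne u$ or $X\in\Sigma$.*

*(a) $Q^t(x,y)\lesssim1/s(y)$ for $t\ge2$. This also holds for $t=1$ if $y$ is a column or the case is dense.*

*(b) $\sum_{t=2}^\ell Q^t(x,y)\gtrsim1/s(y)$.*

*(c) If $y\in A$, the directed paths from $x$ of length at most $\ell$ that meet $A$ exactly in their last vertex have total weight $\gtrsim1/s(y)$.*

*Proof.* (a) A step from a row has probability $O(1/n)$, and a step from a column has probability $O(1/(\rho m))$. A row has $O(\rho n)$ in-neighbours. Apply these facts to the last one or two steps.

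(b) In the sparse case, let $x$ be a row. Every row $i$ satisfies
$$Q^2(x,i)\le\frac{r_i+1}{(d_x-1)c_{\min}}\le\frac8{\delta^3m}.$$
For a column $y$, the walk is therefore at an out-neighbour of $y$ at time $2$ with probability at most $8\rho/\delta^4<1/2$. So $Q^3(x,y)\ge1/(2n)$. For a row $y$ it follows that $Q^4(x,y)\ge r_y/(2nc_{\max})\gtrsim1/m$. If $x$ is a column, add one step.

In the dense case, every in- and out-neighbourhood has mass at least a constant $\theta>0$. Consider a set containing fractions $a$ of the rows and $a'$ of the columns. Evaluating its cut with $Z$ shows that at least
$$\delta\rho_0mn\,\bigl(a(1-a')+a'(1-a)\bigr)-1$$
arcs leave it. If $\theta\le a+a'\le2-\theta/2$, this is at least $4\zeta mn$ for a constant $\zeta\in(0,1)$.

Let $U_t$ be the set of $y$ with $\sum_{j=1}^tQ^j(x,y)\ge\zeta^t/s(y)$. These sets increase, and $U_1$ has mass at least $\theta$. A vertex whose in-neighbours in $U_t$ have mass at least $\zeta$ lies in $U_{t+1}$. While $U_t$ has mass at most $2-\theta/2$, the cut bound shows that such vertices outside $U_t$ have mass at least $2\zeta$. So $U_t$ has mass above $2-\theta/2$ for some bounded $t$. Every $y$ then has in-neighbours of mass at least $\theta/2$ in $U_t$, which gives (b).

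(c) By (b), the walk hits $A$ by time $\ell$ with probability $\gtrsim1/s(y)$. The stopped walk arises from its loop erasure by inserting a closed walk at each vertex. These insertions multiply the total probability by at most $(\ell+1)^{\ell+1}$. ∎

Call a cycle of the complete bipartite graph *short* if its length is at most $2\ell+1$. For $M\in\Sigma$ and a cell $e$, parts (a) and (c) give
$$\sum_{\gamma\ni e\text{ short, directed in }M}w(\gamma)\asymp\begin{cases}1/N,&M(e)=1,\\ 1/(mn),&M(e)=0.\end{cases}\tag{1}$$

In the dense case, $w(\gamma)\asymp\prod_{z\in\gamma}1/s(z)$ for short $\gamma$. Moreover, for $M\in\Sigma$ and $x\ne y$, the walks in (b) that repeat a vertex contribute only $O(1/(\mu s(y)))$. Discarding them and normalizing gives a random directed path from $x$ to $y$ with length in $[2,\ell]$. It equals a given path with probability $\lesssim\prod_{z\text{ interior}}1/s(z)$. We call it a *connector*.

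Let $T$ be the time of the first repeat in a Snake step. Put $K=\lfloor\varepsilon\sqrt\mu\rfloor$, where the small constant $\varepsilon$ is fixed after Lemma 5. Implicit constants in Lemmas 2 and 5 do not depend on $\varepsilon$.

**Lemma 2.** *For small $\varepsilon$ and every $M\in\Sigma$:*

*(a) $\mathbb P(T>t)\le Ce^{-ct/\sqrt\mu}$.*

*(b) Every directed cycle $\gamma$ with $|\gamma|\le K$ satisfies $w(\gamma)|\gamma|K/\mu\lesssim P(M,M^\gamma)\le w(\gamma)$.*

*(c) For a constant $\varepsilon'>0$, the reversed cycle has length in $[\varepsilon'K,K]$ with probability $\gtrsim\varepsilon^2$.*

*Proof.* By Lemma 1(b), the walk visits a given subset $A$ of the smaller side within its next $\ell$ steps with probability $\gtrsim|A|/\mu$. Hence $\mathbb P(T\le t+\ell\mid T>t)\gtrsim t/\mu$. This gives (a), and also $\mathbb P(T\le K)\gtrsim K^2/\mu$. By Lemma 1(a), a loop shorter than $\varepsilon'K$ closes by time $K$ with probability $O(\varepsilon'K^2/\mu)$. This gives (c).

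For (b), note that $P(M,M^\gamma)/w(\gamma)$ is the probability of reaching $\gamma$ before any repeat. Let $(x_t)$ be the unstopped walk and put $\theta=|\gamma|/\mu$. The walk reaches $\gamma$ by time $K$ with probability $\gtrsim\theta K$. Since $x_0\to x_1$ is a uniform arc, Lemma 1(a) gives $\mathbb P(x_t\in\gamma)\lesssim\theta$ for all $t\ge0$. For $a<b<t$, the Markov property gives
$$\mathbb P(x_a=x_b,\ x_t\in\gamma)\lesssim\mu^{-1}\,\mathbb P(x_{a+t-b}\in\gamma)\lesssim\theta/\mu.$$
The sum over $a<b<t\le K$ is $O(\varepsilon^2\theta K)$, which proves (b). ∎

### A.3 Functional inequalities for short cycles

Define
$$\mathcal B(f)=\sum_M\pi(M)\sum_{\gamma\text{ short, directed in }M}w(\gamma)\bigl(f(M^\gamma)-f(M)\bigr)^2.$$

**Proposition 1.** *$\operatorname{Var}_\pi f\lesssim N\mathcal B(f)$ and $\operatorname{Ent}_\pi f^2\lesssim N\Lambda\,\mathcal B(f)$.*

Let $R_\gamma$ be the involution of $\Sigma$ that reverses $\gamma$ if it is directed and does nothing otherwise. Put $\Delta_\gamma f=f-f\circ R_\gamma$. This operator is self-adjoint, and $\Delta_\gamma^2=2\Delta_\gamma$. The operators of cell-disjoint cycles $\alpha,\beta$ commute, so
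$$\langle\Delta_\alpha f,\Delta_\beta f\rangle=\tfrac14\|\Delta_\alpha\Delta_\beta f\|^2\ge0.\tag{2}$$

**Pinning.** Let $\eta$ be a small constant and $k_*=\lfloor\eta^3N\rfloor$. For a sequence $h=(\gamma_1,\dots,\gamma_k)$ of short cycles with $k\le k_*$, let $\Sigma_h$ be the set of matrices in $\Sigma$ in which all $\gamma_i$ are directed. The cells of the $\gamma_i$ are *pinned*. We define weights $w_h$ on short cycles and put $L_h=\sum_\gamma w_h(\gamma)\Delta_\gamma$.

In the sparse case, $w_h(\gamma)=N^{-2}$ if $\gamma$ is a $4$-cycle with no pinned cell, and $w_h(\gamma)=0$ otherwise.

In the dense case, for a set $U$ of one or two vertices, put
$$\chi(U)=\frac{\prod_{z\in U}s(z)}{mn},\qquad \operatorname{load}(U)=\chi(U)\cdot\#\{i:U\subseteq V(\gamma_i)\}.$$
A vertex is *dead* if its load exceeds $\eta^2$, and a pair is dead if its load exceeds $\eta$. Otherwise they are *live*. A cycle is live if its vertex set contains no dead vertex or pair. Set
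$$w_h(\gamma)=w(\gamma)\Bigl(1-\sum_{U\subseteq V(\gamma)}\operatorname{load}(U)\Bigr)\in[w(\gamma)/2,\,w(\gamma)]$$
for live $\gamma$, and $w_h(\gamma)=0$ otherwise.

In both cases, cycles of positive weight avoid the pinned cells, so their involutions preserve $\Sigma_h$. Call $h$ *admissible* if $\Sigma_h\ne\varnothing$ and each $\gamma_i$ has positive weight given its predecessors. We write $h\gamma$ for $h$ followed by $\gamma$.

**Cones in the dense case.** By Markov's inequality, the dead vertices have mass $O(\eta)$. So do the vertices that form a dead pair with a given live vertex.

Suppose that boundedly many live vertices are given. Call further vertices *generic* if they are live, distinct from each other and from the given vertices, and in no dead pair with any of these. A uniform row and the interior vertices of boundedly many independent connectors are generic except with probability $O(\eta+1/\mu)$. Indeed, for each choice of lengths, their joint law is at most a constant times that of independent uniform vertices.

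Given $M$, choose a uniform row $o$. For each $x\ne o$, independently choose connectors $p_x$ from $o$ to $x$ and $q_x$ from $x$ to $o$. For an arc $e=(x\to y)$ avoiding $o$, define the closed walks $t_e=p_x\,e\,q_y$ and $z_x=p_xq_x$.

Let $\gamma$ be a short directed cycle whose vertices and adjacent pairs are live. Say that the *cone over $\gamma$ is generic* if $o$ and the interior vertices of $p_x,q_x$ for $x\in\gamma$ are generic. In that case the $t_e$ and $z_x$ along $\gamma$ are live short directed cycles, and as sets of cells
$$\bigsqcup_{e\in\gamma}t_e=\gamma\sqcup\bigsqcup_{x\in\gamma}z_x.\tag{3}$$

**Lemma 3.** *For small $\eta$ there is $\kappa\gtrsim1/N$ such that, for admissible $h$ with $k<k_*$ and $f$ supported on $\Sigma_h$,*
$$\|L_hf\|^2\ge\kappa\langle f,L_hf\rangle+\sum_\gamma w_h(\gamma)\langle\Delta_\gamma f,L_{h\gamma}f\rangle.\tag{4}$$

*Proof.* Put $\lambda=\langle f,L_hf\rangle=\frac12\sum_\gamma w_h(\gamma)\|\Delta_\gamma f\|^2$. Expand $\|L_hf\|^2=\sum_{\alpha,\beta}a(\alpha,\beta)$, where
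$$a(\alpha,\beta)=w_h(\alpha)w_h(\beta)\langle\Delta_\alpha f,\Delta_\beta f\rangle.$$

*Sparse case.* The cell-disjoint pairs give exactly the last sum in (4), and the diagonal terms are nonnegative. It remains to sum $N^{-4}\pi(M)\Delta_\alpha f(M)\Delta_\beta f(M)$ over $M\in\Sigma_h$ and distinct unpinned directed $4$-cycles $\alpha,\beta$ that share a cell.

Put $R=r_{\max}c_{\max}\le N/100$. Call a one of $M$ *compatible* with $\alpha$ if it extends $\alpha$ to a $3\times3$ permutation submatrix with no pinned cell. Each line has as many pinned zeros as pinned ones. Hence at most $8R$ unpinned ones are incompatible, and at least $N-2k-8R$ ones are compatible.

First take the terms in which $\alpha,\beta$ span such a submatrix. Group them by the position of the submatrix and the entries outside it. The six matrices of a group form the graph $K_{3,3}$ under swaps. Its Laplacian $L'$ has eigenvalues $0,3,6$. The off-diagonal terms of the group therefore sum to
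$$N^{-4}\bigl(\|L'f\|^2-2\langle f,L'f\rangle\bigr)\ge N^{-4}\langle f,L'f\rangle.$$
All groups together contribute at least $(N-2k-8R)\lambda/N^2$.

Given $M$ and $\alpha$, at most $18R$ other cycles $\beta$ remain. At most $2R$ contain a zero of $\alpha$, and at most $16R$ pair a one of $\alpha$ with an incompatible one. Since $|xy|\le(x^2+y^2)/2$, these terms contribute at least $-36R\lambda/N^2$. As $k\le N/8$, we get (4) with $\kappa=1/(4N)$.

*Dense case.* Constants in this part do not depend on $\eta$. Put
$$A_1=\sum_e\Bigl\|\sum_{\gamma\ni e}w_h(\gamma)\Delta_\gamma f\Bigr\|^2,\qquad A_2=\sum_{\alpha,\beta}\chi(U)\,a(\alpha,\beta).$$
The second sum is over cell-disjoint pairs whose common vertex set $U$ has size one or two and satisfies $\chi(U)\le1$. For these pairs $w_{h\alpha}(\beta)\le(1-\chi(U))w_h(\beta)$, and for all pairs $w_{h\alpha}(\beta)\le w_h(\beta)$.

The sum $A_1$ counts each pair once for every common cell. Cycles sharing two cells with a given cycle contain at least three of its vertices, so they have total weight $O(1/(mn\mu))$. By (2), $\|L_hf\|^2$ therefore exceeds the last sum in (4) by at least $A_1+A_2-O(\lambda/(mn\mu))$. It suffices to prove
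$$\lambda\lesssim mn(A_1+A_2).\tag{5}$$

Given $M$, let $\omega(\alpha)=f(M^\alpha)-f(M)$ for live short directed cycles, and $\omega=0$ for all other closed walks. For $e=(x\to y)$ put $g(e)=\omega(t_e)-\omega(z_x)$, with $g(e)=0$ if $o\in e$. For a uniform arc $e$, each of $t_e$ and $z_x$ equals a given cycle $\alpha$ with probability $O(w(\alpha))$. Hence
$$\sum_M\pi(M)\sum_e\mathbb E\,g(e)^2\lesssim mn\lambda.\tag{6}$$
We next bound
$$\mathcal R=\sum_M\pi(M)\sum_{\gamma\text{ directed}}w_h(\gamma)\Bigl(\mathbb E\Bigl[\omega(\gamma)-\sum_{e\in\gamma}g(e)\Bigr]\Bigr)^2.$$
Split the expectation according to whether the cone over $\gamma$ is generic. By Cauchy–Schwarz, (1) and (6), the non-generic part contributes $O((\eta+1/\mu)\lambda)$.

For cell-disjoint live directed cycles $\alpha_1,\dots,\alpha_r$, telescoping gives
$$f(M^{\alpha_1\cup\dots\cup\alpha_r})-f(M)-\sum_i\omega(\alpha_i)=\sum_{i<j}\Delta_{\alpha_i}\Delta_{\alpha_j}f\bigl(M^{\alpha_1\cup\dots\cup\alpha_{i-1}}\bigr).$$
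Apply this to both sides of (3). For a generic cone, it writes $\omega(\gamma)-\sum_eg(e)$ as a signed sum of boundedly many values $\Delta_\alpha\Delta_\beta f(M^S)$. In each of them, $\alpha$ and $\beta$ share either one vertex, or the row $o$ and one other vertex. So the pair occurs in $A_2$.

A configuration consisting of $\gamma$ and its cone has weight $\lesssim\prod_z1/s(z)$, the product being over all its vertices. For a fixed configuration the map $M\mapsto M^S$ is injective, so the squared values sum over $M$ to at most $\|\Delta_\alpha\Delta_\beta f\|^2$. The configurations containing given $\alpha,\beta$ have total weight $\lesssim mn\,\chi(U)w(\alpha)w(\beta)$. By Jensen's inequality and (2),
$$\mathcal R\lesssim mnA_2+(\eta+1/\mu)\lambda.$$

Finally, $2\lambda=\sum_M\pi(M)\sum_\gamma w_h(\gamma)\omega(\gamma)^2$. Replace one factor $\omega(\gamma)$ by $\sum_{e\in\gamma}\mathbb Eg(e)$ and exchange the sums over $\gamma$ and $e$. Cauchy–Schwarz and (6) give $\lambda\lesssim\sqrt{mn\lambda A_1}+\sqrt{\lambda\mathcal R}$. This implies (5) for small $\eta$ and large $\mu$. ∎

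We now fix $\eta$.

**Lemma 4.** *For admissible $h$ of length $k$, each communicating class of $L_h$ in $\Sigma_h$ has $\pi$-measure at least $e^{-C\Lambda k}$.*

*Proof.* Fix $M\in\Sigma_h$ and let $M'\in\Sigma$. The cells where they differ form a union of directed cycles of $M'$.

*Sparse case.* Choose a differing cell and such a cycle through it. If the cycle has length four, reverse it. Otherwise take five consecutive cells of the cycle,
$$(i_1,j_1),\ (i_1,j_2),\ (i_2,j_2),\ (i_2,j_3),\ (i_3,j_3),$$
that include the chosen cell and have values $1,0,1,0,1$ in $M'$. Choose an unpinned one $(x,y)$ of $M'$ such that all cells $(x,j_t)$ and $(i_t,y)$ are unpinned zeros. This excludes at most $4k+18R<N$ ones. Swap $(x,y)$ with $(i_1,j_1)$, then $(i_1,y)$ with $(i_2,j_2)$, then $(i_2,y)$ with $(i_3,j_3)$. These swaps correct the five cells and flip three other cells, all unpinned.

Each operation reduces the Hamming distance to $M$ and spoils no pinned cell. At most $4k$ operations correct all pinned cells. Later operations use only moves of $L_h$, and they end at $M$. So every $M'$ is within distance $32k$ of the class of $M$, and the class has measure at least $(mn+1)^{-32k}$.

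*Dense case.* Call a cell *frozen* if its endpoints form a dead pair or include a dead vertex. There are $O(k)$ frozen cells.

Suppose first that $M'$ agrees with $M$ on the frozen cells. A short directed cycle with no frozen cell can be reversed by moves of $L_h$: take a generic cone, and reverse all $t_e$ and then all $z_x$. If the difference contains a longer cycle, close $\ell+1$ consecutive arcs of it by a connector with generic interior. Reversing the resulting short cycle corrects at least $\ell+1$ cells and spoils at most $\ell$. By induction on the distance, $M'$ lies in the class of $M$.

For general $M'$, the set $S$ of differing frozen cells is balanced at every dead vertex. By a rule depending only on $S$, decompose it into directed cycles and directed paths with live endpoints. Reverse the cycles. Then reverse each path together with a connector from its end to its start, conditioned to avoid frozen cells. This condition has probability at least $1/2$.

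The random result lies in the class of $M$. Together with $S$ and the connectors, it determines $M'$. There are $2^{O(k)}$ sets $S$, and for each of them the probability bounds for the $O(k)$ connectors sum to $e^{O(k)}$. So each member of the class receives total probability at most $e^{O(k)}$ from all $M'\in\Sigma$. ∎

*Proof of Proposition 1.* For empty $h$ we have $w_h\lesssim w$, and $L_h$ is irreducible by Lemma 4. By (2) and (4), its positive eigenvalues are at least $\kappa$. This proves the variance bound.

Choose $b\asymp\Lambda$ so that Lemma 4 holds with $e^{-bk}$ and $\log|\Sigma|\le bk_*$. Put $t_*=(b+2)/\kappa$ and
$$S_h=\max\bigl\{\operatorname{Ent}_\pi f^2-t_*\langle f,L_hf\rangle:\ \operatorname{supp}f\subseteq\Sigma_h,\ \|f\|=1\bigr\}.$$
We prove $S_h\le bk$ for admissible $h$ by downward induction on $k$. The case $k=0$ is the entropy bound. The case $k=k_*$ holds because $S_h\le\log|\Sigma|$.

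Let $k<k_*$, take a maximizer $f\ge0$, and put $\lambda=\langle f,L_hf\rangle$. If $\lambda=0$, then $f$ is constant on classes. Lemma 4 gives $f^2\le e^{bk}$, so $S_h\le bk$.

Suppose that $\lambda>0$. The Lagrange condition reads $t_*L_hf=f\log f^2-S_hf$. Put $g_\gamma=(\Delta_\gamma f)_+$. This function is supported on $\Sigma_{h\gamma}$, and $\lambda=\sum_\gamma w_h(\gamma)\|g_\gamma\|^2$. Convexity of $x\log x^2$ and the variational formula for entropy give
$$\langle\Delta_\gamma f,f\log f^2\rangle\le\pi\bigl(g_\gamma^2(\log f^2+2)\bigr)\le\operatorname{Ent}_\pi g_\gamma^2+2\|g_\gamma\|^2.$$
Therefore
$$t_*\|L_hf\|^2\le\sum_\gamma w_h(\gamma)\operatorname{Ent}_\pi g_\gamma^2+(2-S_h)\lambda.$$
The operator $L_{h\gamma}$ commutes with $R_\gamma$. Also $\Delta_\gamma f=g_\gamma-g_\gamma\circ R_\gamma$ is a difference of nonnegative functions with disjoint supports. Hence
$$\langle\Delta_\gamma f,L_{h\gamma}f\rangle=\tfrac12\langle\Delta_\gamma f,L_{h\gamma}\Delta_\gamma f\rangle\ge\langle g_\gamma,L_{h\gamma}g_\gamma\rangle.$$
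Combining these bounds with (4) and the induction hypothesis yields
$$(S_h+t_*\kappa-2)\lambda\le\sum_\gamma w_h(\gamma)\bigl(\operatorname{Ent}_\pi g_\gamma^2-t_*\langle g_\gamma,L_{h\gamma}g_\gamma\rangle\bigr)\le b(k+1)\lambda.$$
Thus $S_h\le bk$. ∎

### A.4 The worm chain

Fix a row $v$. From $X\in\Omega_v$ with head $u$, the worm takes two random-walk steps $u\to j\to u'$ and reverses both arcs. The new head is $u'$. Its kernel $W=W_v$ is reversible for the law $\nu$ proportional to the out-degree of the head. This out-degree is $d_u+\mathbf 1_{u\ne v}\asymp n$. Let $\mathcal E_W$ be the Dirichlet form of $W$.

A *run* is a vertex sequence in which each step follows an arc of the current matrix and then reverses it. It is *proper* if it never goes from a row to a column and straight back. Trajectories of $k$ worm steps are exactly the proper runs of length $2k$ from the head. For $k\le K$, such a run $p$ has probability between $w(p)/2$ and $w(p)$.

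Put $J=\ell^{-1}\sum_{t=1}^\ell W^t$. Lemma 1(a) and (c) give $W(X,\Sigma)\lesssim1/m$ and $J(X,\Sigma)\asymp1/m$ for every $X$. For the lower bound when $X\in\Sigma$, take one worm step first. Stationarity gives $\nu(\Sigma)\asymp1/m$, and reversibility then gives the pointwise bounds
$$\nu(X)\asymp\frac1{m|\Sigma|},\qquad\pi W\lesssim\nu,\qquad\pi J\asymp\nu.\tag{7}$$

**Proposition 2.** *$\operatorname{Var}_\nu F\lesssim N\mathcal E_W(F)$ and $\operatorname{Ent}_\nu F^2\lesssim N\Lambda\,\mathcal E_W(F)$.*

*Proof.* We may assume $F\ge0$. We first show that
$$\sum_X\nu(X)\sum_{\gamma\text{ short, directed in }X}w(\gamma)\bigl(F(X^\gamma)-F(X)\bigr)^2\lesssim\mathcal E_W(F).\tag{8}$$
By Lemma 1(c), we have $1\lesssim\mu\sum_qw(q)$, where $q$ runs over paths of length at most $\ell$ from the head that meet $\gamma$ only in their last vertex $z$. Insert this bound in each term of (8).

Let $y$ be the first row after $z$ on $\gamma$. Split $\gamma$ into $\gamma_1$ from $z$ to $y$ and $\gamma_2$ from $y$ to $z$. With a bar denoting reversal, $X^{q\gamma_1}=(X^\gamma)^{q\bar\gamma_2}$. So the square in (8) is at most
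$$2\bigl(F(X^{q\gamma_1})-F(X)\bigr)^2+2\bigl(F((X^\gamma)^{q\bar\gamma_2})-F(X^\gamma)\bigr)^2.$$
In the first term, summing $w(\gamma_2)$ gives $O(1/\mu)$ by Lemma 1(a). This cancels the factor $\mu$. What remains is bounded by mean square increments of $F$ over boundedly many stationary worm steps, and so is $O(\mathcal E_W(F))$. The second term is handled in the same way from $X^\gamma$, by summing $w(\bar\gamma_1)$. This proves (8).

Now put $f=(JF^2)^{1/2}$ on $\Sigma$. Let $p$ be the random run generated by $J$ from $M$. Since $f\ge JF\ge0$ and $\pi\lesssim m\nu$,
$$V:=\sum_M\pi(M)\,\mathbb E\bigl(F(M^p)-f(M)\bigr)^2\le2\sum_M\pi(M)\operatorname{Var}_{J(M,\cdot)}F\lesssim m\,\mathcal E_W(F).$$

We claim that $\mathcal B(f)\lesssim\mathcal E_W(F)$. Fix a short directed cycle $\gamma$ of $M$, and let $E$ be the event that $p$ uses a cell of $\gamma$. Its probability $\beta$ is $O(1/n)$, hence at most $1/2$. Runs outside $E$ have the same probabilities from $M$ and from $M^\gamma$.

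Let $a(M)$ and $a'(M)$ be the root mean squares of $F(M^p)$ given $E^c$ and given $E$. Then $f^2=(1-\beta)a^2+\beta a'^2$. So $(1-\beta)|a-f|(a+f)=\beta|a'-f|(a'+f)$, and $\sqrt\beta\,(a'+f)\le2f$. It follows that
$$(a(M)-f(M))^2\le16\beta\,(a'(M)-f(M))^2\le16\,\mathbb E\bigl[(F(M^p)-f(M))^2;E\bigr].$$
By (1), these errors sum with weights $\pi(M)w(\gamma)$ to $O(V/N)$, and so do the errors at $M^\gamma$. The triangle inequality also gives
$$(a(M^\gamma)-a(M))^2\le2\,\mathbb E\bigl[(F((M^p)^\gamma)-F(M^p))^2;E^c\bigr].$$
By (7) and (8), these terms sum to $O(\mathcal E_W(F))$. Since $m\le N$, the claim follows.

Variance and entropy change by at most a constant factor when $\nu$ is replaced by the comparable law $\pi J$. Hence $\operatorname{Var}_\nu F\lesssim\operatorname{Var}_\pi f+V$, and
$$\operatorname{Ent}_\nu F^2\lesssim\operatorname{Ent}_\pi f^2+\sum_M\pi(M)\operatorname{Ent}_{J(M,\cdot)}F^2\lesssim\operatorname{Ent}_\pi f^2+V\log(mn).$$
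The last step uses $\operatorname{Ent}G^2\le C\log(e/p_*)\operatorname{Var}G$ for a law with smallest atom $p_*$ (Diaconis and Saloff-Coste, 1996, Appendix). Proposition 1 and $m\log(mn)\lesssim N\Lambda$ finish the proof. ∎

Let $H_t=e^{t(W-I)}$. For a reversible chain, the inequality $\operatorname{Ent}F^2\le A\,\mathcal E_W(F)$ implies $\|H_t\|_{p\to q}\le1$ whenever $1<p\le q$ and $q-1\le e^{4t/A}(p-1)$ (Gross, 1975; Diaconis and Saloff-Coste, 1996). Thus
$$\|H_t\|_{L^p(\nu)\to L^q(\nu)}\le1\qquad\text{if }q-1\le e^{ct/(N\Lambda)}(p-1).\tag{9}$$

The next lemma links the worm to Snake. Define
$$D(f)=\sum_M\pi(M)\sum_pw(p)\bigl(f(M^p)-f(M)\bigr)^2,$$
where $p$ ranges over the closed proper runs from $M$ that start at any row and have length at most $K$.

**Lemma 5.** *For small $\varepsilon$, we have $D(f)\lesssim(\mu/K)\,\mathcal E(f)$.*

*Proof.* Write a nontrivial run from a row $v$ as $p=q\gamma q'$, where $\gamma$ is the loop closed at the first repeated vertex. There are two possibilities. Either $\gamma$ is a directed cycle of $M$ and $q\gamma$ is a Snake trajectory, or $\gamma$ is a column–row–column backtrack and $M^\gamma=M$. We have $D\le2D_1+2D_2$, where $D_1$ and $D_2$ are the corresponding weighted sums of $(f(M^\gamma)-f(M))^2$ and $(f(M^p)-f(M^\gamma))^2$.

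*Bound on $D_1$.* Only directed cycles contribute. The permitted steps out of a column have total weight one, and $W(X,\Sigma)\lesssim1/m$. So the continuations $q'$ of length at least two have total weight $O(K/m)$. Snake follows $q\gamma$ with probability $d_vw(q\gamma)/(mn)\asymp w(q\gamma)/m$. These runs therefore contribute $O(K\mathcal E(f))$.

For the other runs, fix $\gamma$ and the vertex $x$ at which it closes. If $q'$ is empty, then so is $q$. If $q'$ is the single step $x\to v$, there are two options.

- The path $q$ is $(v,x)$. These pairs $(q,q')$ have total weight at most $\sum_v1/(d_vc_x)\lesssim1/(\rho n)\le1$.
- The sequence $qq'$ is a directed cycle of $M$ through $x$. These have total weight $O(K/n)$.

So these runs contribute at most a constant times
$$\sum_M\pi(M)\sum_{|\gamma|\le K}|\gamma|\,w(\gamma)\bigl(f(M^\gamma)-f(M)\bigr)^2.$$
By Lemma 2(b) and $K\le\mu/K$, we obtain $D_1\lesssim(\mu/K)\mathcal E(f)$.

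*Bound on $D_2$.* The path $q$ shares no cell with $\gamma$. Hence $qq'$ is a closed run from $M^\gamma$ that ends at the matrix $M^p$. It can fail to be proper only through one row–column–row backtrack at the junction. In that case, delete those two steps as well. This gives a closed proper run $p'$ from $M'=M^\gamma$ with $(M')^{p'}=M^p$.

To recover $(M,p)$ from $(M',p')$, choose one of at most $K+1$ positions and the deleted piece. By Lemma 1(a) applied to $M'$, the possible cycles and backtracks at a given vertex have total weight $O(K/\mu)$. The two extra steps at a row $u$ contribute a factor of at most $\sum_j1/(d_uc_j)\lesssim1$. Hence $D_2\lesssim(K^2/\mu)D\le\varepsilon^2D$, which is absorbed for small $\varepsilon$. ∎

We now fix $\varepsilon$, so that $K\asymp\sqrt\mu$.

### A.5 Proof of Theorem 2

*Lower bound.* Given $f$, choose a row $v$ whose runs contribute at most $D(f)/m$ to $D(f)$. Define a kernel from $\Omega_v$ to $\Sigma$ by $\hat J(X,M)=J(X,M)/J(X,\Sigma)$. By (7), $\pi':=\nu\hat J\asymp\pi$.

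Let $k$ be a uniform odd integer in $[K/8,K/4]$, and let $X_0,\dots,X_k$ be a stationary worm trajectory. Draw $M$ from $\hat J(X_0,\cdot)$ and, independently, $M'$ from $\hat J(X_k,\cdot)$. By reversibility and (7), the law of $(M,M')$ is at most a constant times
$$m\,\pi(M)\,\mathbb E_k(JW^kJ)(M,M')\lesssim\frac mK\,\pi(M)\sum_{j\le K/2}W^j(M,M').$$
Lemma 5 gives $\mathbb E(f(M)-f(M'))^2\lesssim D(f)/K\lesssim\mathcal E(f)$.

With $F=\hat Jf$, this expectation equals $2\pi'(f^2)-2\,\mathbb E_k\langle F,W^kF\rangle_\nu$. For odd $k\ge K/8$ and $x\in[-1,1]$ we have $x^k\le e^{-K(1-x)/8}$. The spectral theorem therefore yields
$$\mathcal E(f)\gtrsim\pi'(f^2)-\|H_{K/16}F\|_{L^2(\nu)}^2.\tag{10}$$

Subtract a constant from $f$ so that $\pi'(f)=0$; this does not affect the choice of $v$. Then $\nu(F)=0$ and $\nu(F^2)\le\pi'(f^2)$. By Proposition 2,
$$\mathcal E(f)\gtrsim(1-e^{-cK/N})\,\pi'(f^2)\gtrsim\tau^{-1}\operatorname{Var}_\pi f.$$

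*Upper bound.* Put $p_e=\pi(M(e)=1)$ and $\phi_e(M)=M(e)-p_e$. Reversal of a short cycle through $e$ is a weight-preserving bijection between the pairs $(M,\gamma)$ with $M(e)=1$ and those with $M(e)=0$. So (1) gives $p_e/N\asymp(1-p_e)/(mn)$. Thus $p_e\asymp\rho$ and $1-p_e\asymp1$, and $\sum_e\|\phi_e\|^2\asymp N$.

On the other hand, $2\sum_e\mathcal E(\phi_e)$ is the mean number of flipped cells, which is $O(\sqrt\mu)$ by Lemma 2(a). Hence $\operatorname{gap}\lesssim1/\tau$. ∎

### A.6 Proof of Theorem 3

The bound $t_{\rm mix}\gtrsim\tau$ follows from Theorem 2 and the standard inequality $t_{\rm mix}\ge(\operatorname{gap}^{-1}-1)\log2$. Margins with $\delta\le\rho\le1-\delta$ fall in the dense case, and always $\Lambda\lesssim\log N$. So it remains to prove $t_{\rm mix}\lesssim\tau\Lambda\log N$ in both cases, and $t_{\rm mix}\gtrsim\tau\log\mu$ in the dense case.

*Upper bound, first phase.* Write $P_{\rm lazy}=A+B$, where $A$ consists of the transitions that reverse a cycle with length in $[\varepsilon'K,K]$. Both kernels are symmetric and substochastic, so they contract every $L^p(\pi)$. By Lemma 2(c), the row sums of $A$ are bounded below by a constant.

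A cycle of length $2k$ is a worm trajectory from each of its $k$ rows. So Lemma 2(b) gives
$$A(M,M')\lesssim\frac1m\sum_v\ \frac mK\sum_{\varepsilon'K/2\le k\le K/2}W_v^k(M,M').$$
For each $v$, the inner operator is the composition of three maps.

1. The map $g\mapsto mW(g\mathbf 1_\Sigma)$ has norm $O(1)$ from $L^p(\pi)$ to $L^p(\nu)$. This follows by interpolation from $W(X,\Sigma)\lesssim1/m$ and $\nu(\Sigma)\asymp1/m$.
2. The kernel $K^{-1}\sum_kW^{k-2}$ is entrywise at most $2K^{-1}\int_{\varepsilon'K/4}^KH_t\,dt$. Indeed, a Gamma variable of shape $k-1$ lies in this interval with probability at least $1/2$.
3. The map $F\mapsto(WF)|_\Sigma$ has norm $O(1)$ from $L^q(\nu)$ to $L^q(\pi)$, since $\pi W\lesssim\nu$.

By (9), $\|A\|_{p\to q}\le C$ whenever $q-1=e^{c/(\tau\Lambda)}(p-1)$, uniformly in $p>1$.

The density of a point mass has $L^p$ norm at most $e$ for $p=1+1/\log|\Sigma|$. After $j=O(\tau\Lambda\log N)$ applications of $A$, the exponent reaches $2$. Expand $(A+B)^t$ into $2^t$ words, with $t$ a large constant multiple of $j$. By the Chernoff bound, the words with fewer than $j$ letters $A$ carry probability at most $1/8$. The other words give a density with $L^2$ norm $e^{O(t)}$. So the law at time $t$ is within total variation $1/8$ of a law whose density $g$ satisfies
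$$\sigma:=\log\|g\|^2\lesssim\tau\Lambda\log N.$$

*Upper bound, second phase.* We use the spectral-profile argument of Goel, Montenegro and Tetali (2006). Take $p=1+e^{-c/(\tau\Lambda)}$. By (9), Jensen's inequality and Hölder's inequality, the last term of (10) is at most
$$\|f\|^2_{L^p(\pi')}\le\pi'(f^2)\,\pi'(\operatorname{supp}f)^{2/p-1}.$$
Apply this to $f=(g-\|g\|^2/4)_+$. It satisfies $\mathcal E(f)\le\mathcal E(g)$, $\|f\|^2\ge\|g\|^2/2$ and $\pi(\operatorname{supp}f)\le4e^{-\sigma}$. When $\sigma$ exceeds a suitable constant, (10) therefore gives
$$\mathcal E(g)\gtrsim\min\{1,\sigma/(\tau\Lambda)\}\,\|g\|^2.$$
Since $\|P_{\rm lazy}g\|^2\le\|g\|^2-\mathcal E(g)/2$, each step reduces $\sigma$ by at least $c\min\{1,\sigma/(\tau\Lambda)\}$. After $O(\tau\Lambda\log N)$ steps we have $\sigma=O(1)$. By Theorem 2, another $O(\tau)$ steps give $\|g-1\|\le1/4$. Hence $t_{\rm mix}\lesssim\tau\Lambda\log N$.

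*Lower bound in the dense case.* In the spirit of Wilson (2004), we show that the $\phi_e$ are approximate eigenfunctions. Put $K'=\mu^{3/5}$, and give a trajectory $(x_0,\dots,x_t)$ the value $(mn)^{-1}\prod_{0<j<t}d_{x_j}^{-1}$. For $i\in\{0,1\}$, consider $M$ with its entry at $e$ set to $i$. Let $q_{e,i}(M)$ be the total value of the Snake trajectories in this matrix that have length at most $K'$ and whose loop contains $e$.

Values are within a factor $2$ of random-walk probabilities in the modified matrix. At each time, the walk is at a given vertex $z$ with conditional probability $O(1/s(z))$. Hence $q_{e,i}\lesssim K'/(mn)$. The trajectories that also use a given cell $e'\ne e$ have total value at most a constant times
$$\beta(e')=\frac{K'^2}{(mn)^2}+\frac{K'}{mn\,s(z)}.$$
Here the second term is present only when $e'$ shares a vertex with $e$, and $z$ is the other endpoint of $e'$.

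Reversing a cycle $\gamma$ affects only the trajectories that use a cell of $\gamma\setminus e$. By Proposition 1 and (1),
$$\operatorname{Var}_\pi q_{e,i}\lesssim\sum_{e'\ne e}\beta(e')^2\lesssim\frac{K'^4}{(mn)^3}+\frac{K'^2}{(mn)^2\mu}\lesssim\frac{\mu^{2/5}}{(mn)^2}.$$

The drift $P_{\rm lazy}\phi_e-\phi_e$ equals $\frac12[(1-M(e))q_{e,0}-M(e)q_{e,1}]$ plus a term from longer trajectories. By Lemma 2(a), the absolute values of these extra terms sum over $e$ to $O(1)$. Replace each $q_{e,i}$ by its mean, and use that the drift has mean zero. With $\lambda_e=\frac12\pi(q_{e,0}+q_{e,1})\in[0,1]$, we get
$$P_{\rm lazy}\phi_e=(1-\lambda_e)\phi_e+\psi_e,\qquad\sum_e\pi(|\psi_e|)\lesssim\mu^{1/5}.$$
In the dense case $|\phi_e|\asymp1$ pointwise, by Section A.5. Taking inner products with $\phi_e$ and summing gives $\sum_e\lambda_e\lesssim\sqrt\mu$.

Let $(M_s)$ be the stationary lazy chain. Put $t=\lfloor c\tau\log\mu\rfloor$ and
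$$Y_s=\sum_e(1-\lambda_e)^{t-s}\phi_e(M_0)\phi_e(M_s),\qquad0\le s\le t.$$
Jensen's inequality gives $Y_0\gtrsim mn(1-C/\tau)^t$, so $Y_0\ge2mn\mu^{-1/8}$ for small $c$. Each increment of $Y$ has conditional mean of $L^1$ norm $O(\mu^{1/5})$. Its conditional variance is $O(\mu)$ by Lemma 2(a). Hence
$$\mathbb E|Y_t-Y_0|\lesssim t\mu^{1/5}+\sqrt{t\mu}\lesssim mn\mu^{-1/4}.$$
It follows that $\sum_e\phi_e(M_0)\phi_e(M_t)\ge mn\mu^{-1/8}$ with probability $1-O(\mu^{-1/8})$.

Now replace $M_t$ by an independent uniform matrix. Given $M_0$, the same sum has mean zero, and its variance is $O(mn)$ by Proposition 1 and (1). It reaches $mn\mu^{-1/8}$ with probability $O(1/\mu)$. So for some starting state, the total-variation distance at time $t$ exceeds $1/4$. ∎
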